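Claude

*Autonomous unpublished manuscript*

УДК 519.856

# Two-point gradient-free non-smooth convex optimization keeps its rate under non-random noise of order ε/n, up to a logarithm

**Abstract**

We consider non-smooth convex optimization in $\mathbb R^n$ from two function values per iteration, each corrupted by a bounded non-random error. The known methods that keep their noise-free rate require errors quadratic in the accuracy $\varepsilon$. We construct a method that tolerates errors of order $\varepsilon/n$, up to a logarithm. For $M$-Lipschitz losses on any convex compact set of Gaussian width $w$, it reaches average regret $\varepsilon$ in $O(M^2w^2/\varepsilon^2)$ iterations. The losses and errors may change adversarially. On every $l_p$-ball, $1\le p\le2$, this noise level is optimal up to logarithms in the range where it improves on the earlier one.

**Keywords:** gradient-free methods, two-point oracle, non-random noise, mirror descent, double smoothing, generic chaining.

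## 1. Introduction

How large can a systematic error in the function values be before it slows down a two-point method? Bayandina, Gasnikov, Guliev and Lagunovskaya [1] studied this question using B.T. Polyak's double smoothing (see also [2]). They obtained an admissible level of order $\varepsilon^2/n^{3/2}$, which was later raised to $\varepsilon^2/\sqrt n$ [4, 5]. The present paper shows that the level can be made linear in $\varepsilon$, up to a logarithm, in all the geometries of [1]. The order of the number of iterations does not increase. The main step is to let the shape of the first smoothing depend on what has been learned so far.

Section 2 illustrates and formalizes the problem, announces the estimates and compares them with earlier work.

Section 3 describes mirror descent on a tree of partitions of the feasible set. Its rate is governed by the Gaussian width.

Section 4 builds a smoothing from the current weights on the tree and bounds the effect of the noise on it.

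Section 5 adds a second, isotropic smoothing, chooses the parameters and arrives at the theorem. It ends with an impossibility bound that matches the theorem up to logarithms.

## 2. Interpretation of the problem

A gardener has two identical beds. Every morning she chooses a recipe of $n$ doses for each bed, and every evening she weighs the spoiled crop. The weather is the same for both beds, so they share that day's loss function. Her scales have a small systematic error, which may depend on the recipe and does not average out. She bears the losses of both beds. She would like to know how poor the scales may be before her learning slows down.

Formally, let $Q\subset\mathbb R^n$ be a convex compact set with Euclidean diameter $D$ and Gaussian width
$$w=E\max_{x\in Q}\langle Z,x\rangle,\qquad Z\sim\mathcal N(0,I).$$
Then $D/3\le w\le D\sqrt n$. Let $0<\varepsilon\le MD$, and let $Q_{\varepsilon/M}$ be the closed Euclidean $\varepsilon/M$-neighbourhood of $Q$.

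On day $k=0,\dots,N-1$ the environment chooses two functions on $Q_{\varepsilon/M}$:

- a convex loss $f_k$ with $|f_k(x)-f_k(y)|\le M\|x-y\|_2$;
- a Borel error $e_k$ with $|e_k(x)|\le\delta$.

The choice may be random and may depend on all earlier days. It is made before the method's randomization on day $k$. The method names a point $x^k\in Q$ and two query points $x^k_\pm\in Q_{\varepsilon/M}$, and observes $\tilde f_k=f_k+e_k$ at $x_\pm^k$. Each of the three sequences is judged by
$$\operatorname{Regret}\big(\{x^k\}\big)=\sup_{x\in Q}E\Big[\frac1N\sum_{k=0}^{N-1}\big(f_k(x^k)-f_k(x)\big)\Big].\tag{1}$$

The setting of [1] is the case of independent, identically distributed pairs $(f_k,e_k)$. Let $1\le p\le2$, $1/p+1/q=1$ and $c_q=\min\{q-1,4\ln n\}$. Let $R^2$ be the Bregman distance from the starting point to a solution, for a prox-function that is 1-strongly convex in $l_p$. The theorem of [1] gives regret at most $\varepsilon$ when
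$$N=\frac{384\,c_qn^{2/q}M^2R^2}{\varepsilon^2},\qquad \delta\lesssim\frac{\varepsilon^2}{MRn^{3/2}}.\tag{2}$$
We obtain regret at most $\varepsilon$ with
$$N=O\Big(\frac{M^2w^2}{\varepsilon^2}\Big),\qquad \delta\lesssim\max\Big\{\frac{\varepsilon}{n\ln^{3/2}N},\ \frac{\varepsilon^2}{MD\sqrt n}\Big\}.\tag{3}$$
Throughout, $O(\cdot)$ and $\lesssim$ hide absolute constants only. In the setting of [1], estimate (3) recovers the order of $N$ in (2) for every $p$ (see Section 5).

To our knowledge, the largest level previously shown to preserve the rate (2) is $\varepsilon^2/(MD\sqrt n)$; see the survey [4, Section 4] and the recent paper [5]. It relies on Shamir's symmetric estimator [3]. The level obtained for changing losses in [6] is also quadratic in $\varepsilon$. The first term in (3) exceeds $\varepsilon^2/(MD\sqrt n)$ by the factor $MD/(\varepsilon\sqrt n\ln^{3/2}N)$, which is unbounded as $\varepsilon\to0$.

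Noise of order $\varepsilon/n$ has been tolerated before, but with a larger power of $n$ in the number of queries and for the final point only. Belloni et al. [7] use about $n^{4.5}$ values of a deterministic function. Obozov, Dvinskikh and Gasnikov [8, Theorem 5(b)] use $n^3/\varepsilon^2$ values, up to logarithms, in the harder one-point model. For comparison, (3) gives $O(n/\varepsilon^2)$ on the unit Euclidean ball and $O(\ln(2n)/\varepsilon^2)$ on the unit $l_1$-ball, with $M=1$. On the Euclidean ball, the noise level in (3) agrees up to logarithms with the impossibility bounds of Risteski and Li [9] and of [10].

Our result concerns regret and oracle calls. The method keeps weights on a net of $Q$, so its arithmetic cost is in general exponential in $n$, unlike that of [1]. We do not know whether (3) can be attained in polynomial time for all $p$.

## 3. Mirror descent on a tree of partitions

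This section combines two known ideas: chaining in online learning [11] and a multiscale entropy on a tree [12].

Fix a finite Euclidean $\varepsilon/(8M)$-net $U\subset Q$. We use Talagrand's majorizing measure theorem [13, Theorem 2.4.1]. It states that every finite $U\subset\mathbb R^n$ has successively finer partitions $\mathcal A_0=\{U\},\mathcal A_1,\dots$ with $|\mathcal A_j|\le2^{2^j}$ and
$$\max_{u\in U}\sum_{j\ge0}2^{j/2}\operatorname{diam}\mathcal A_j(u)\le K_0\,E\max_{u\in U}\langle Z,u\rangle .$$
Here $\mathcal A_j(u)$ is the cell containing $u$, and $K_0$ is an absolute constant.

Take $J\ge1$ with $2^{2^J}\ge|U|$ and replace $\mathcal A_J$ by the partition into points. A *vertex* $a$ is a cell together with its level $j(a)\in\{1,\dots,J\}$. Let $\Delta_a$ be the diameter of its parent cell plus $2^{-j(a)}D$. Then for all $u\in U$
$$\sum_{a\ni u}2^{j(a)/2}\Delta_a\le\Gamma:=\sqrt2K_0w+3D,\qquad D\le\Gamma=O(w).\tag{4}$$

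For a probability distribution $\pi$ on $U$, let $\pi_a$ be the mass of the cell $a$. Given $\sigma>0$, set
$$\eta_a=\frac{2^{j(a)/2}}{\sigma\Delta_a\sqrt N},\qquad V(\pi',\pi)=\sum_a\frac1{\eta_a}\Big(\pi'_a\ln\frac{\pi_a'}{\pi_a}-\pi_a'+\pi_a\Big).$$
The initial distribution $\pi^0$ divides the mass of each cell equally among its children. After receiving numbers $\ell^k_a$, the method makes the step
$$\pi^{k+1}=\arg\min_\pi\Big\{\sum_a\pi_a\bar\ell_a^k+V(\pi,\pi^k)\Big\},\qquad\bar\ell^k_a=\max\{\ell_a^k,-1/\eta_a\}.\tag{5}$$
The entropy terms keep all masses positive. Write $\ell^k(u)=\sum_{a\ni u}\ell_a^k$, and let $E_\pi$ denote averaging over $u\sim\pi$.

**Lemma 1.** *Suppose that, conditionally on the past, $E(\ell_a^k)^2\le\sigma^2\Delta_a^2$ for all $a$ and $k$. Then for every $u\in U$*
$$E\sum_{k=0}^{N-1}\big(E_{\pi^k}\ell^k-\ell^k(u)\big)\le4\sigma\Gamma\sqrt N .$$

*Proof.* Let $\pi^*$ be the point mass at $u$. The optimality condition for (5) gives
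$$\sum_a(\pi_a^{k+1}-\pi_a^*)\bar\ell_a^k\le V(\pi^*,\pi^k)-V(\pi^*,\pi^{k+1})-V(\pi^{k+1},\pi^k).$$
Maximizing over each $\pi_a^{k+1}\ge0$ separately, and using $e^{-t}-1+t\le t^2$ for $t\ge-1$, we get
$$\sum_a(\pi_a^k-\pi_a^{k+1})\bar\ell_a^k-V(\pi^{k+1},\pi^k)\le\sum_a\frac{\pi_a^k}{\eta_a}\big(e^{-\eta_a\bar\ell_a^k}-1+\eta_a\bar\ell_a^k\big)\le\sum_a\pi_a^k\eta_a(\ell_a^k)^2 .$$
Also $0\le\bar\ell_a^k-\ell_a^k\le\eta_a(\ell_a^k)^2$. Therefore
$$E_{\pi^k}\ell^k-\ell^k(u)\le V(\pi^*,\pi^k)-V(\pi^*,\pi^{k+1})+\sum_a(\pi_a^k+\pi_a^*)\eta_a(\ell_a^k)^2 .$$
By (4), the last sum has conditional expectation at most $2\sigma\Gamma/\sqrt N$. Since $\pi_a^0\ge2^{-2^{j(a)+1}}$, (4) also gives
$$V(\pi^*,\pi^0)\le\big(2\ln2+\tfrac12\big)\sigma\Gamma\sqrt N\le2\sigma\Gamma\sqrt N.$$
It remains to sum over $k$. ∎

## 4. Smoothing adapted to the weights

A wide smoothing suppresses the noise but increases the loss. We compensate for the increase with a curvature term in the model of the loss. Quadratic models with damped curvature are used in [14, 15], and tying the smoothing to the spread of the weights goes back to [16]. Here the curvature term must also split into vertex terms of size $O(M\Delta_a)$, as Lemma 1 requires. For this purpose the damping will decrease along each branch of the tree.

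Fix a positive distribution $\pi$ on $U$. The parameters $\kappa\ge3$ and $\mu>0$ will be chosen in (12). Put
$$\chi=e^{-\kappa^2/2},\qquad\nu=D\chi/\sqrt n,\qquad m=E_\pi u,\qquad v=u-m.$$
Let $y_j=E_\pi[v\mid\mathcal A_j]$ and $d_j=y_j-y_{j-1}$. Under $\pi$, the sequence $y_j$ is a martingale with $y_0=0$ and $y_J=v$. On a vertex $a$ of level $j$ we have $\|d_j\|_2\le\Delta_a$, because $m+y_j$ and $m+y_{j-1}$ lie in the convex hull of the parent cell.

A *schedule* is a sequence of functions $1\ge\lambda_1\ge\dots\ge\lambda_J\ge0$ on $U$, with $\lambda_j$ constant on the cells of $\mathcal A_j$. For a schedule $\lambda$ set
$$z_j(\lambda)=\sum_{i\le j}\lambda_id_i,\qquad B(\lambda)=E_\pi\sum_{j=1}^J\lambda_jd_jd_j^T,\qquad A(\lambda)=\nu^2I+\tfrac14B(\lambda).$$
Choose the schedule by solving
$$\det A(\lambda)\to\max,\qquad\text{subject to }\ z_j(\lambda)^TA(\lambda)^{-1}z_j(\lambda)\le\kappa^{-2}\ \text{ for all }j,u.\tag{6}$$
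The feasible set is compact and contains $\lambda=0$, so a solution exists. Ties are broken lexicographically.

From now on $\lambda,z_j,B,A$ refer to this solution, and $\|x\|=(x^TA^{-1}x)^{1/2}$. In particular, $\|z_j\|\le1/\kappa$. The determinant plays the same role as in optimal design [17].

**Lemma 2.** *For every $t>0$ we have $\pi\{\|v\|\ge t\}\le60n\kappa/t$.*

*Proof.* We may assume $t>60n\kappa$. Let $\lambda'$ be any schedule with $\|z_j(\lambda')\|\le1/(3\kappa)$ for all $j,u$, and put $\lambda^s=(1-s)\lambda+s\lambda'$. Then
$$A(\lambda^s)\succeq(1-s)A,\qquad\|z_j(\lambda^s)\|\le(1-2s/3)/\kappa.$$
Since $(1-2s/3)^2\le1-s$ for $0\le s\le3/4$, these schedules are feasible in (6). So the derivative of $\ln\det A(\lambda^s)$ at $s=0$, which equals $\operatorname{tr}(A^{-1}A(\lambda'))-n$, is non-positive. Hence
$$E_\pi\sum_j\lambda_j'\|d_j\|^2=\operatorname{tr}\big(A^{-1}B(\lambda')\big)\le4n.\tag{7}$$

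Let $T$ be the first $j$ with $\|y_j\|\ge t$, and let $T=J$ if there is none. Take
$$\lambda_j'=c\min\{1,4t/\|d_j\|\}\,\mathbf 1\{j\le T\},\qquad c=\frac1{15\kappa t}\le1.$$
For $j<T$ we have $\|d_j\|<2t$, so $\lambda_j'=c$. Thus $\lambda'$ is a schedule and $\|z_j(\lambda')\|\le c(t+4t)=1/(3\kappa)$, so (7) applies.

Define $\varphi(y)=\|y\|^2$ for $\|y\|\le t$, and $\varphi(y)=2t\|y\|-t^2$ otherwise. In the inner product of $\|\cdot\|$, the gradient of $\varphi$ is twice the projection onto the ball of radius $t$. It is therefore 2-Lipschitz and bounded by $2t$, which gives
$$\varphi(y+d)\le\varphi(y)+\varphi'(y)d+\min\{\|d\|^2,4t\|d\|\}.$$
Sum this along the martingale up to time $T$. The linear terms have mean zero, so by (7)
$$t^2\,\pi\{\|v\|\ge t\}\le E_\pi\varphi(y_T)\le\frac1cE_\pi\sum_j\lambda_j'\|d_j\|^2\le60n\kappa t.\qquad∎$$

Write $\operatorname{sym}S=(S+S^T)/2$, and put
$$\bar z_j=\frac{z_{j-1}+z_j}2,\qquad C_j=\sum_{i\le j}\operatorname{sym}(\bar z_id_i^T).$$

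**Lemma 3.** *We have $E_\pi C_J=B/2$. Moreover, $C_J=\operatorname{sym}(z_Jv^T)-P$ with $P=P(u)\succeq0$.*

*Proof.* The first claim follows from $\bar z_j=z_{j-1}+\lambda_jd_j/2$ and $E_\pi z_{j-1}d_j^T=0$. For the second, sum the identities
$$\operatorname{sym}(z_jy_j^T-z_{j-1}y_{j-1}^T)=\operatorname{sym}(\bar z_jd_j^T)+\frac{\lambda_j}2\big(y_jy_j^T-y_{j-1}y_{j-1}^T\big).$$
With $\lambda_{J+1}=0$, this gives $P=\frac12\sum_j(\lambda_j-\lambda_{j+1})y_jy_j^T\succeq0$. ∎

Now let $X\sim\mathcal N(m,A)$ and $\theta=A^{-1}(X-m)$. For $h\in C^2(\mathbb R^n)$ with bounded gradient and Hessian, define the model
$$\Lambda_h(u)=\sum_{j=1}^JE\big[(1+\langle\theta,\bar z_j\rangle)\langle\nabla h(X),d_j\rangle\big].\tag{8}$$
Gaussian integration by parts, $E[\theta\psi(X)]=E\nabla\psi(X)$, shows that
$$\Lambda_h(u)=\langle g,v\rangle+\operatorname{tr}(HC_J),\qquad g=E\nabla h(X),\quad H=E\nabla^2h(X).\tag{9}$$

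**Lemma 4 (cf. the regret switching lemma of [15] for constant damping).** *If $h$ is also convex and $L$-Lipschitz in $l_2$, then for every $u\in U$*
$$Eh(X)-h(u)\le E_\pi\Lambda_h-\Lambda_h(u)+4LD\chi.\tag{10}$$
*Moreover, the Euclidean distance to $Q$ satisfies $E\operatorname{dist}(X,Q)\le4D\chi$.*

*Proof.* Put $\zeta=\langle\theta,z_J\rangle$. Since $H\succeq0$, Lemma 3 gives
$$\Lambda_h(u)\le\langle g,v\rangle+z_J^THv=E\big[(1+\zeta)\langle\nabla h(X),v\rangle\big].$$
The variable $\zeta$ is a centred Gaussian with variance at most $\kappa^{-2}$, so $E(|\zeta|-1)_+\le\chi$.

Let $\rho(y)=h(y)-h(X)-\langle\nabla h(X),y-X\rangle\ge0$. Then
$$\langle\nabla h(X),v\rangle=h(u)-h(m)+\rho(m)-\rho(u),\qquad|\rho(m)-\rho(u)|\le2LD.$$
Comparing $\zeta$ with its projection onto $[-1,1]$, we obtain
$$(1+\zeta)\big(\rho(m)-\rho(u)\big)\le2\rho(m)+2LD(|\zeta|-1)_+ .$$
We have $E\rho(m)=h(m)-Eh(X)+\operatorname{tr}(AH)$, and $h(m)\le Eh(X)$ by Jensen's inequality. Hence
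$$\Lambda_h(u)\le h(u)-Eh(X)+2\operatorname{tr}(AH)+2LD\chi.$$
By (9) and Lemma 3, $2\operatorname{tr}(AH)=E_\pi\Lambda_h+2\nu^2\operatorname{tr}H$. Finally, $\operatorname{tr}H=E\langle\theta,\nabla h(X)\rangle\le L\sqrt n/\nu$, so $2\nu^2\operatorname{tr}H\le2LD\chi$. This proves (10).

Averaging (10) over $\pi$ gives $Eh(X)\le E_\pi h+4LD\chi$. Apply this to Gaussian mollifications of $\operatorname{dist}(\cdot,Q)$ and let their radius tend to zero. ∎

Next we bound the effect of the noise on the model. For a function $h$, write $h^\mu(x)=Eh(x+\mu Z)$. With $\|\cdot\|_F$ the Frobenius norm, set
$$W=(A+\mu^2I)^{-1/2},\qquad\beta_j=\|Wy_j\|_2+\sqrt2\,\|WC_jW\|_F,$$
$$K=\int_0^{D/\mu}\min\{1,60n\kappa/t\}\,dt.\tag{11}$$

**Lemma 5.** *Let $e$ be a Borel function on $\mathbb R^n$ with $|e|\le\delta$. Then:*

*(a) $|\Lambda_{e^\mu}(u)|\le\delta\beta_J(u)$ for every $u\in U$;*

*(b) $|\beta_j-\beta_{j-1}|\le2\Delta_a/\mu$ on each vertex $a$ of level $j$;*

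*(c) $E_\pi\beta_J\le2K$.*

*Proof.* (a) In (9), $g$ and $H$ are now the gradient and Hessian at $m$ of the convolution of $e$ with $\mathcal N(0,W^{-2})$. Differentiating the Gaussian density gives
$$\Lambda_{e^\mu}(u)=E\Big[e(m+W^{-1}Z)\Big(\langle Wv,Z\rangle+Z^TWC_JWZ-\operatorname{tr}(WC_JW)\Big)\Big].$$
The linear term in $Z$ has $L^2$-norm $\|Wv\|_2$. The centred quadratic term has $L^2$-norm $\sqrt2\|WC_JW\|_F$.

(b) For every $x$ we have $\|Wx\|_2\le\min\{\|x\|,\|x\|_2/\mu\}$. Since $\|\bar z_j\|\le1/\kappa$,
$$|\beta_j-\beta_{j-1}|\le(1+\sqrt2/\kappa)\|Wd_j\|_2\le2\Delta_a/\mu.$$

(c) By Lemma 3, $\|WC_JW\|_F\le\|Wv\|_2/\kappa+\operatorname{tr}(WPW)$, and
$$E_\pi\operatorname{tr}(WPW)=E_\pi\langle Wz_J,Wv\rangle-\tfrac12\operatorname{tr}(WBW)\le E_\pi\|Wv\|_2/\kappa.$$
So $E_\pi\beta_J\le(1+2\sqrt2/\kappa)E_\pi\|Wv\|_2\le2E_\pi\|Wv\|_2$. As $\|Wv\|_2\le\min\{\|v\|,D/\mu\}$, Lemma 2 gives $E_\pi\|Wv\|_2\le K$. ∎

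## 5. Reduction by double smoothing

Choose
$$N_0=\Big\lceil\Big(\frac{160M\Gamma}\varepsilon\Big)^2\Big\rceil,\qquad\kappa=2\sqrt{\ln N_0},\qquad\mu=\frac\varepsilon{8M(\sqrt n+\kappa)},\qquad\sigma=6M,\tag{12}$$
$$\delta_0=\max\Big\{\frac\varepsilon{720\,n\ln^{3/2}N_0},\ \frac{\varepsilon^2}{96MD(\sqrt n+\kappa)}\Big\},\tag{13}$$
and assume $N\ge N_0$ and $\delta\le\delta_0$. Then $\kappa\ge3$, $\chi=N_0^{-2}$ and $1\le MD/\varepsilon\le\sqrt{N_0}/160$.

In particular, $D/\mu\le n\kappa\sqrt{N_0}$, so (11) gives
$$K\le60n\kappa\big(1+\ln(\sqrt{N_0}/60)\big)\le60n\ln^{3/2}N_0.$$
Also $K\le D/\mu$. Checking the two terms of (13) separately, we find
$$4\delta_0K\le\varepsilon/3,\qquad\delta_0\le M\mu.\tag{14}$$

On day $k$ the method proceeds as follows.

1. Build the objects of Section 4 for $\pi=\pi^k$, and put $x^k=m$.
2. Draw independent $X\sim\mathcal N(m,A)$ and $Z\sim\mathcal N(0,I)$. Query the Euclidean projections $x_\pm^k$ of $X\pm\mu Z$ onto $Q_{\varepsilon/M}$. Let $\Omega$ be the event that both points $X\pm\mu Z$ already lie in $Q_{\varepsilon/M}$.
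3. For each vertex $a$, of level $j$, put
$$\ell_a^k=\mathbf 1_\Omega\,(1+\langle\theta,\bar z_j\rangle)\langle G,d_j\rangle-\delta_0(\beta_j-\beta_{j-1}),\tag{15}$$
where $\bar z_j,d_j,\beta_j,\beta_{j-1}$ take their constant values on $a$, and
$$G=\frac{\tilde f_k(X+\mu Z)-\tilde f_k(X-\mu Z)}{2\mu}\,Z.$$
4. Make the step (5).

The last term of (15) subtracts a bound on the bias in advance. Bonuses of this kind are used for misspecified linear bandits, for example in [18].

The method needs $G$ only on $\Omega$, where it is observed. For the analysis, extend $e_k$ to $\mathbb R^n$ by zero, and extend $f_k$ by the convex $M$-Lipschitz function $\inf_{y\in Q_{\varepsilon/M}}\{f_k(y)+M\|x-y\|_2\}$. Let $E_k$ denote expectation given the past and $(f_k,e_k)$.

**Lemma 6 (cf. [3]).** *For every $d\in\mathbb R^n$,*
$$E_k[G\mid X]=\nabla f_k^\mu(X)+\nabla e_k^\mu(X),\qquad E_k[\langle G,d\rangle^2\mid X]\le9M^2\|d\|_2^2 .$$

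*Proof.* The first formula follows by differentiating the Gaussian density and using the symmetry of $Z$.

For fixed $X$, the function $\psi(z)=(f_k(X+\mu z)-f_k(X-\mu z))/(2\mu)$ is odd and $M$-Lipschitz. Apply the Gaussian Poincaré inequality $\operatorname{Var}\phi(Z)\le E\|\nabla\phi(Z)\|_2^2$ to $\psi$ and to $\psi^2$. This gives $E\psi^2\le M^2$ and $E\psi^4\le5M^4$. By Cauchy–Schwarz, the $L^2$-norm of $\psi(Z)\langle Z,d\rangle$ is at most $15^{1/4}M\|d\|_2\le2M\|d\|_2$. The error $e_k$ adds at most $\delta_0\|d\|_2/\mu\le M\|d\|_2$ to this norm. ∎

We now check the hypothesis of Lemma 1. By Lemma 6, the variable $(1+\langle\theta,\bar z_j\rangle)\langle G,d_j\rangle$ has $L^2$-norm at most
$$3M\Delta_a\sqrt{1+\kappa^{-2}}\le4M\Delta_a.$$
By Lemma 5(b) and (14), the last term of (15) is at most $2M\Delta_a$ in absolute value. Thus $E_k(\ell_a^k)^2\le\sigma^2\Delta_a^2$.

Next we compute the mean of $\ell^k$. If $\Omega$ fails, then $\operatorname{dist}(X,Q)>\varepsilon/(2M)$ or $\|Z\|_2>\sqrt n+\kappa$. By Lemma 4, Markov's inequality and Gaussian concentration, this has probability at most
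$$8MD\chi/\varepsilon+\chi\le1/N_0.$$
So, by Cauchy–Schwarz and (4), removing $\mathbf 1_\Omega$ from (15) changes $E_k\ell^k(u)$ by at most $b=4M\Gamma/\sqrt{N_0}$. Without the indicator, (8) and Lemma 6 show that this expectation equals
$$\Lambda_{f_k^\mu}(u)+\Lambda_{e_k^\mu}(u)-\delta_0\beta_J(u).$$
Lemma 5(a) therefore gives, for every $u\in U$,
$$\Lambda_{f_k^\mu}(u)-2\delta_0\beta_J(u)-b\le E_k\ell^k(u)\le\Lambda_{f_k^\mu}(u)+b.$$
Average the left inequality over $\pi^k$ and use the right one at $u$. With (10) and Lemma 5(c), this yields
$$E_kf_k^\mu(X)-f_k^\mu(u)\le E_k\big[E_{\pi^k}\ell^k-\ell^k(u)\big]+4\delta_0K+2b+4MD\chi.\tag{16}$$

It remains to return to the unsmoothed losses. Jensen's inequality gives $f_k(x^k)\le E_kf_k^\mu(X)$. The projection in step 2 moves a point by at most its distance to $Q$, so by Lemma 4
$$E_kf_k(x_\pm^k)\le E_kf_k^\mu(X)+4MD\chi+M\mu\sqrt n .$$
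Fix $x\in Q$ and let $u$ be a nearest point of the net. Then $f_k^\mu(u)\le f_k(x)+M\mu\sqrt n+\varepsilon/8$.

Sum (16) over $k$ and apply Lemma 1. The regret of each of the three sequences is at most
$$\Big(\frac{24M\Gamma}{\sqrt N}+\frac{8M\Gamma}{\sqrt{N_0}}+8MD\chi\Big)+2M\mu\sqrt n+4\delta_0K+\frac\varepsilon8\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon3+\frac\varepsilon8<\varepsilon,$$
since the bracket is at most $40M\Gamma/\sqrt{N_0}$. We have proved the following.

**Theorem.** *Let $Q\subset\mathbb R^n$ be a convex compact set with diameter $D$ and Gaussian width $w$, and let $0<\varepsilon\le MD$. Let the losses and errors be as in Section 2. Run steps 1–4 with the parameters (12), (13) for*
$$N\ge N_0=O\Big(\frac{M^2w^2}{\varepsilon^2}\Big)$$
*days. Suppose that $\delta\le\delta_0$, which holds in particular if*
$$\delta\le\frac{\varepsilon}{720\,n\ln^{3/2}N_0}.$$
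*Then each of the sequences $\{x^k\}$, $\{x_+^k\}$, $\{x_-^k\}$ has regret (1) at most $\varepsilon$.*

This implies (3). If $\kappa\le\sqrt n$, that is immediate from (13). Otherwise $n<4\ln N_0$. Since $w\le D\sqrt n$, we then have $\varepsilon^2/(MD\sqrt n)=O(\varepsilon/\sqrt{N_0})$, which is at most a constant times the first term of (13).

In the setting of [1], with $Q$ closed and possibly unbounded, the solution lies within $l_p$-distance $\sqrt2R$ of the starting point. Apply the theorem to the intersection of $Q$ with this ball. (If $\varepsilon>MD$ for the intersection, any of its points will do.) We have
$$D\le2\sqrt2R,\qquad w\le\sqrt2R\,E\|Z\|_q\le\sqrt{2\min\{q,2\ln 2n\}}\;n^{1/q}R.$$
So for all $1\le p\le2$ and $n\ge2$, the estimates (2) are replaced by
$$N=O\Big(\frac{c_qn^{2/q}M^2R^2}{\varepsilon^2}\Big),\qquad\delta\lesssim\max\Big\{\frac\varepsilon{n\ln^{3/2}N},\ \frac{\varepsilon^2}{MR\sqrt n}\Big\}.$$

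The first term matters only when $\varepsilon\lesssim MR/\sqrt n$. The next statement shows that it is then nearly the best possible. Its proof adapts the hiding argument of [9, 19] and the support-function construction of [10] to the $l_1$-ball.

**Proposition.** *Let $Q\supseteq\{x:\|x\|_1\le R\}$, $\varepsilon\le MR/(16\sqrt n)$ and $l=\lceil\log_2 6N\rceil$. Suppose $\delta\ge\delta_1:=5120\,\varepsilon l/n$. Then for any randomized $N$-day method and any one of its three sequences, there is an admissible pair $(f_k,e_k)\equiv(f,e)$ on which that sequence has regret greater than $\varepsilon$.*

*Proof.* First let $\delta_1>\varepsilon$, and put $c=\min\{\delta_1,2\varepsilon\}$. The two losses $c|x_1\pm R|/R$ are both within $\delta$ of $c|x_1|/R$, so they can produce identical observations. Each has minimum zero on $Q$, and their sum is at least $2c$ everywhere. One of them therefore gives regret at least $c>\varepsilon$.

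Now let $\delta_1\le\varepsilon$, so that $n\ge4l$. For a uniformly random set $S\subset\{1,\dots,n\}$ of size $4l$, define
$$h_S(x)=\max\Big\{\langle g,x\rangle:\ \|g\|_\infty\le1,\ \sum_{i\in S}g_i\le-2l\Big\},$$
$$F_S(x)=\frac{8\varepsilon}R\max\Big\{h_S(x),\,2\|x\|_1-\frac{5R}2\Big\},\qquad F(x)=\frac{8\varepsilon}R\max\Big\{\|x\|_1,\,2\|x\|_1-\frac{5R}2\Big\}.$$
The function $F_S$ is convex and $M$-Lipschitz, and $F\ge\max\{F_S,0\}$. Taking $g=-\frac12\mathbf 1_S$ shows that $h_S(x)\ge-\|x\|_1/2$. Hence $F_S\ge-4\varepsilon$ on $\mathbb R^n$, with equality at $R\mathbf 1_S/(4l)\in Q$.

We claim that for each fixed $x$,
$$\Pr\{F(x)-F_S(x)>\delta_1\}\le2^{-l}.\tag{17}$$
If $\|x\|_1\ge5R/2$, the two values coincide. Otherwise call an index $i$ large if $|x_i|>80R/n$. There are at most $n/32$ large indices, so $S$ contains $l$ or more of them with probability at most $\binom{4l}{l}32^{-l}\le2^{-l}$.

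If $S$ contains fewer, take $g_i=-1$ on the indices of $S$ that are not large, and $g_i=\operatorname{sign}x_i$ elsewhere. This $g$ is feasible, so $h_S(x)\ge\|x\|_1-640Rl/n$. This proves (17).

Take $f=F_S$ and $e=(F-F_S)\mathbf 1\{F-F_S\le\delta_1\}$. Run the method on the values of $F$; the $3N$ points it produces are independent of $S$. By (17), with probability at least $1/2$ all of them satisfy $F-F_S\le\delta_1$. By averaging, the same holds for some fixed $S$.

On this event the run on $f+e$ is identical to the run on $F$, and $f\ge-\delta_1\ge-\varepsilon$ at all its points. Since the minimum $-4\varepsilon$ is global, the regret is at least $3\varepsilon/2$. ∎

Every $l_p$-ball of radius $R$ contains the $l_1$-ball of the same radius. So for $1\le p\le2$ and $\varepsilon\le MR/(16\sqrt n)$, the largest noise level admissible with $N_0$ days on such a ball is determined to within a factor $O(\ln^{5/2}N_0)$. For the gardener of Section 2, scales accurate to about $\varepsilon/n$ are both sufficient and necessary in this range.
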